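# A Barrier for Bayesian Inference with Randomised ODE Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conrad, Girolami, Särkkä, Stuart and Zygalakis add Gaussian noise to each step of an integrator of order $q$ and average the likelihood over it, so that parameter posteriors reflect discretisation error. We determine how many observations such a posterior can absorb. Consider a smooth, identifiable ODE with bounded coefficients, whose full state is observed $N$ times at a fixed spacing. Let the step-size $h$ and the amplitude $\varepsilon$ of the isotropic solver noise tend to zero, and let the observation noise be $O(\varepsilon)$ and $o(h^{q/2})$. If $\sqrt N(h^q/\varepsilon+\varepsilon)\to0$, credible intervals asymptotically have at least their nominal coverage. If this quantity diverges, and two explicit bias vectors do not cancel, the coverage of some coordinate tends to zero. In that case no amplitude in this regime works beyond $N\asymp h^{-q}$, and this threshold is reached by $\varepsilon=h^{q/2}$ rather than by the recommended $\varepsilon\asymp h^q$. We verify non-cancellation, for sufficiently frequent observations, for Euler's method on a cut-off FitzHugh–Nagumo model and in examples of every order. Finally, for fixed observation noise, we give a linear system in $\mathbb R^n$ which the deterministic solver integrates exactly, but whose randomised posterior has a long-record bias of order $\varepsilon^{1/n}$.

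## 1. Introduction and Motivation

A posterior computed with a numerical ODE solver can be sharply concentrated at the wrong parameter. The remedy proposed in [1] replaces a one-step method $\Psi_h$ of order $q$ by the Markov chain
$$U_{k+1}=\Psi_h(U_k)+\xi_k,\qquad \xi_k\sim N(0,\varepsilon^2hI),\qquad \varepsilon=\sigma h^p,$$
and integrates the $\xi_k$ out of the likelihood. The choice $p=q$ is recommended there, as the largest noise that keeps the strong order of the method. Experiments show that the resulting posteriors are wider and agree better across step-sizes.

We ask how far this remedy can be pushed when the amplitude $\varepsilon$ is chosen freely. The obstruction is that the solver noise is present in the likelihood but absent from the data. The likelihood therefore rewards parameters under which perturbations die out, and it does so at every observation.

For accurate observations of the full state, we show that the posterior has two biases. Truncation error contributes $O(h^q)$ and randomisation contributes $O(\varepsilon^2)$. Both must be compared with the statistical scale $\varepsilon/\sqrt N$, so coverage is governed by
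$$\kappa=\sqrt N\Big(\frac{h^q}{\varepsilon}+\varepsilon\Big)\ \ge\ 2\sqrt{Nh^q}.\tag{1.1}$$
Theorem 3.2 proves coverage when $\kappa\to0$, and its failure when $\kappa\to\infty$ provided the biases do not cancel. It assumes smoothness, identifiability, $h,\varepsilon\to0$, and observation noise that is $O(\varepsilon)$ and $o(h^{q/2})$. It assumes no stability of the dynamics and no bound on $N$.

When the observation noise is fixed, the randomisation bias can be far larger. Theorem 4.1 gives an example in dimension $n$ where, in the limit $N\to\infty$, it has order $h^{p/n}$.

### 1.1 Review of existing work

The forward analysis of [1] was strengthened in [2], and random time-steps were introduced in [3]. The closest result on inference is that of Lie, Sullivan and Teckentrup [4], who bound the Hellinger distance between the randomised and exact posteriors for fixed data. Such bounds describe the regime in which solver error is negligible. They do not address coverage when it is not, or when the record grows. Bias of a randomised finite element method is studied in [5]. We know of no earlier coverage threshold for the posterior of [1].

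For deterministic solvers, [6, 7] give conditions on $h$ and the sample size under which discretisation does not affect inference. Small-noise diffusions observed at a fixed spacing are treated in [8], but there the data do contain the noise. Our model is misspecified, and credible sets are known to be unreliable under misspecification [9]. Related state-space likelihoods for ODEs appear in [10, 11], and Bernstein–von Mises theorems for Bayesian numerical methods in [12].

Several ingredients are classical. The accumulation of a bias over many latent variables recalls the Neyman–Scott problem [13]. For frequent observations our second bias reduces to the divergence term of the Onsager–Machlup functional [14], and a related dissipation term arises for Bayesian physics-informed networks [15]. Gaussian bounds for Euler schemes are proved in [16]; we derive the version we need directly. Section 4 uses the spectral form of the Gaussian likelihood [17].

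Section 2 expands the gradient of the log-likelihood, uniformly in $N$. Section 3 deduces the coverage threshold and gives examples. Section 4 treats fixed observation noise.

## 2. Likelihoods from Probabilistic Time Integrators

### 2.1 The inference problem: general formulation

Consider
$$\frac{du}{dt}=f(u,\theta),\qquad u(0)\in\mathbb R^n\text{ known},$$
with flow-map $\Phi_t(\cdot,\theta)$. The parameter lies in a compact convex set $\Theta\subset\mathbb R^d$. The true value $\theta^\dagger$ is an interior point, and $u(t)$ denotes the true solution. The prior has a continuous positive density on $\Theta$. For a fixed spacing $\tau>0$ we observe
$$Y_j=u(j\tau)+\gamma\eta_j,\qquad j=1,\dots,N,$$
where $\gamma\ge0$ and the $\eta_j$ are i.i.d. $N(0,I)$.

Let $h=\tau/M$ with $M$ an integer, and write $\Psi_h(x,\theta)=x+hF(x,\theta,h)$. The probabilistic integrator is
$$U_{k+1}=\Psi_h(U_k,\theta)+\xi_k,\qquad U_0=u(0),\qquad \xi_k\ \text{i.i.d. }N(0,\varepsilon^2hI).$$
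Let $e^{\ell(\theta)}$ be the density, evaluated at the data, of $(U_{jM})_{j\le N}$ plus independent $N(0,\gamma^2I)$ errors. The *randomised posterior* is proportional to the prior times $e^{\ell}$. For $\gamma>0$ this is the posterior of [1, Section 3.2].

**Assumption 1.** The function $F$ and its derivatives up to order three are bounded and continuous on $\mathbb R^n\times\Theta\times[0,h_0]$, and $F(\cdot,\cdot,0)=f$. For some $q\ge1$, $\sup_{x,\theta}|\Psi_h-\Phi_h|\le Ch^{q+1}$.

**Assumption 2.** There are $c_0>0$ and $N_0$ such that, for all $N\ge N_0$ and $\theta\in\Theta$,
$$\frac1N\sum_{j=1}^N\big|\Phi_\tau\big(u((j-1)\tau),\theta\big)-u(j\tau)\big|^2\ge c_0|\theta-\theta^\dagger|^2 .$$

**Remark 2.1.** Global bounds like Assumption 1 are also imposed in [1]. They hold for explicit Runge–Kutta methods once a smooth $f$ is cut off outside a large ball.

Throughout Sections 2 and 3, $h$ is sufficiently small, $0<\varepsilon\le1$, and $\gamma\le K\varepsilon$ for a fixed $K$. Positive constants $c,C$, and those implied by $O(\cdot)$, do not depend on $h,\varepsilon,\gamma,N,j,\theta$ or the data. We write
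$$\delta=\theta-\theta^\dagger,\qquad s=|\delta|+h^q,\qquad \rho=\gamma/\varepsilon,\qquad \chi=1+|\eta|^2/N .$$

We next linearise about the true solution. On the $j$th observation interval put $u_k=u((j-1)\tau+kh)$ and, for $0\le k<M$,
$$A_k=D_xF(u_k,\theta^\dagger,h),\qquad G_k=D_\theta F(u_k,\theta^\dagger,h),\qquad e_k=h^{-q-1}\big(\Psi_h(u_k,\theta^\dagger)-u_{k+1}\big).$$
Let $P_k=(I+hA_{M-1})\cdots(I+hA_{k+1})$, with $P_{M-1}=I$, and set
$$J_j=P_0(I+hA_0),\quad W_j=h\sum_kP_kP_k^T,\quad g_j=h\sum_kP_kG_k,\quad \bar e_j=h\sum_kP_ke_k .$$
These are bounded, and $W_j\ge cI$. Stack them into $g\in\mathbb R^{nN\times d}$, $\bar e\in\mathbb R^{nN}$ and $W=\operatorname{diag}(W_j)$. Define $(LX)_j=X_j-J_jX_{j-1}$ with $X_0=0$, and
$$H=W+\rho^2LL^T,\qquad\Lambda=H^{-1}g,$$
$$\mathcal I=\frac{\Lambda^Tg}N,\qquad \mathsf a=-\frac{\Lambda^T\bar e}{N},\qquad \Delta=\frac{\rho\,\Lambda^TL\eta}{\sqrt N}.\tag{2.1}$$
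The vector $\mathsf a$ will give the truncation bias. The vector $\Delta$ is centred Gaussian, and $\rho^2LL^T\le H$ gives
$$\operatorname{Cov}(\Delta)\le\mathcal I.\tag{2.2}$$

The matrix $H$ is block tridiagonal with $cI\le H\le CI$. In the series $H^{-1}=C^{-1}\sum_{r\ge0}(I-H/C)^r$, the $(i,j)$ block of the $r$th term vanishes for $r<|i-j|$. So the blocks of $H^{-1}$ decay geometrically away from the diagonal, as in [18]. Hence
$$\max_j|\Lambda_j|\le C,\tag{2.3}$$
and $\mathcal I$ and $\mathsf a$ are bounded.

### 2.2 Transition densities over one observation interval

Fix $j$. The deviation $z_k=U_{(j-1)M+k}-u_k$ satisfies $z_{k+1}=\psi_k(z_k)+\xi_k$, where
$$\psi_k(z)=z+hr_k(z),\qquad r_k(z)=F(u_k+z,\theta,h)-F(u_k,\theta^\dagger,h)+h^qe_k .$$
We have $|r_k(z)|\le C(|z|+s)$ and $|Dr_k|\le C$. Thus $\psi_k$ is a diffeomorphism whose Jacobian determinant lies in $[e^{-Ch},e^{Ch}]$.

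Let $\varphi$ be the $N(0,\varepsilon^2hI)$ density. Given $z_0=x$ and $z_M=y$, consider the measure
$$\prod_{k=0}^{M-1}\varphi(\xi_k)\,dz_1\cdots dz_{M-1},\qquad \xi_k=z_{k+1}-\psi_k(z_k).\tag{2.4}$$
Its mass is the transition density $\mathsf p_j(x,y;\theta)$, and we call its normalisation the *bridge*. In this subsection $\mathbb E$ and $\|\cdot\|_4$ refer to the bridge unless stated otherwise. Put
$$\zeta=|x|+|y|+s,\qquad\omega=\varepsilon+\zeta,\qquad y_j^*(x)=\psi_{M-1}\circ\dots\circ\psi_0(x).$$

**Lemma 2.2.** *Under Assumption 1 the following hold for all $x,y$.*

*(a) $\ \varepsilon^{-n}e^{-C\omega^2/\varepsilon^2}\le \mathsf p_j(x,y;\theta)\le C\varepsilon^{-n}e^{-c|y-y_j^*(x)|^2/\varepsilon^2}$.*

*(b) $\ \|\max_k|z_k|\|_4\le C\omega$.*

*(c) Let $S_k:\mathbb R^n\to\mathbb R^n$ be deterministic. Suppose either that $i=0$ and the $S_k$ are constants of norm at most one, or that $i\in\{1,2\}$, $|S_k(z)|\le(|z|+s)^i$ and $|DS_k(z)|\le(|z|+s)^{i-1}$. Then $\|\sum_k\xi_k\cdot S_k(z_k)\|_4\le C\omega^{i+1}$.*

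*Proof.* We first bound the density after any $m\ge2$ steps. The sharp Young inequality [19] states that, for $\alpha,\beta,\nu\in[1,\infty]$ with $1/\alpha+1/\beta=1+1/\nu$,
$$\|\phi_1*\phi_2\|_{L^\nu}\le(\mathcal B_\alpha\mathcal B_\beta/\mathcal B_\nu)^n\|\phi_1\|_{L^\alpha}\|\phi_2\|_{L^\beta},$$
where $\mathcal B_\nu^2=\nu^{1/\nu}(1-1/\nu)^{1-1/\nu}$ and $\mathcal B_1=\mathcal B_\infty=1$. Measure the density after $l$ steps in $L^{\nu_l}$, where $1/\nu_l=1-l/m$. Transport by $\psi_k$ multiplies these norms by at most $e^{Ch}$, and the Young constants telescope. So the $m$-step density is at most
$$e^{C\tau}\big(\mathcal B_{\nu_1}^n\|\varphi\|_{L^{\nu_1}}\big)^m=e^{C\tau}(2\pi\varepsilon^2mh)^{-n/2}.\tag{2.5}$$

Now let $m=\lfloor M/2\rfloor$. The change of variables $(z_1,\dots,z_m)\mapsto(\xi_0,\dots,\xi_{m-1})$ has unit Jacobian. The change $(z_m,\dots,z_{M-1})\mapsto(\xi_m,\dots,\xi_{M-1})$ has Jacobian of modulus in $[c,C]$. In either case the integral over the remaining variables is bounded by (2.5). This proves the following domination property:

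> (D) Under (2.4), each of the two halves of $(\xi_k)$ has law at most $C\varepsilon^{-n}$ times the i.i.d. $N(0,\varepsilon^2hI)$ law.

By Gronwall's inequality, some partial sum of the $\xi_k$ within one of the halves has norm at least $c|y-y_j^*(x)|$. Property (D) and the Gaussian maximal inequality give the upper bound in (a).

For the lower bound, write $\mathsf p_j$ as the $N(0,\varepsilon^2\tau I)$ density at $y-x$, multiplied by
$$\mathbb E_0\exp\Big(\varepsilon^{-2}\sum_k\big[r_k(z_k)\cdot(z_{k+1}-z_k)-\tfrac h2|r_k(z_k)|^2\big]\Big).$$
Here $\mathbb E_0$ refers to the Gaussian random walk conditioned to go from $x$ to $y$. Under that law $r_k(z_k)$ has $L^2$ norm $O(\omega)$. Also $\mathbb E_0[z_{k+1}-z_k\mid z_k]=(y-z_k)/(M-k)$ has $L^2$ norm at most $|y-x|/M+C\varepsilon\sqrt{h/(M-k)}$, and these bounds sum to $O(\omega)$. The exponent therefore has mean $O(\omega^2/\varepsilon^2)$. Jensen's inequality completes (a).

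For (b) and (c) we treat each half separately, at first under the i.i.d. law. The path is generated forwards from $x$ on the first half, and backwards from $y$ by $z_k=\psi_k^{-1}(z_{k+1}-\xi_k)$ on the second. Let $t\ge1$. Outside an event of probability $Ce^{-t}$, all partial sums of the $\xi_k$ are $O(\varepsilon\sqrt t)$ and $\sum|\xi_k|^2\le C\varepsilon^2t$. Gronwall's inequality then gives
$$\max_k|z_k|+s\le R_t:=C(\zeta+\varepsilon\sqrt t).$$

On the first half, $\sum\xi_k\cdot S_k(z_k)\mathbf 1\{|z_k|+s\le R_t\}$ is a martingale with conditionally Gaussian increments and total conditional variance at most $\varepsilon^2\tau R_t^{2i}$. It is therefore $O(R_t^{i+1})$ outside an event of probability $2e^{-t}$.

On the second half, replace $z_k$ by $\hat z_k=\psi_k^{-1}(z_{k+1})$, which depends only on later increments. The same martingale bound then holds in reversed time. Since $|z_k-\hat z_k|\le2|\xi_k|$, the replacement costs at most $CR_t^{i-1}\sum|\xi_k|^2\le CR_t^{i+1}$. It costs nothing if $i=0$.

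By (D) and (a), the bridge law of each half has density at most $e^{C\omega^2/\varepsilon^2}$ relative to the i.i.d. law. Take $t=C\omega^2/\varepsilon^2+t'$. The bounds above then hold with bridge probability at least $1-Ce^{-t'}$, and $R_t\le C\omega\sqrt{1+t'}$. Integrating over $t'$ gives (b) and (c). ∎

We now differentiate $\log\mathsf p_j$ with respect to $(x,y,\theta)$ in a direction $(v_0,v_M,\vartheta)$. Put
$$\lambda=W_j^{-1}(J_jv_0+g_j\vartheta-v_M),\qquad v_{k+1}=(I+hA_k)v_k+h(G_k\vartheta-P_k^T\lambda).\tag{2.6}$$
By the choice of $\lambda$, this recursion does end at the prescribed $v_M$. With derivatives of $F$ evaluated at $(u_k,\theta^\dagger,h)$, let
$$B_k=D_x^2F,\qquad T_kz=B_k(z,v_k)+D_xD_\theta F(z,\vartheta).$$
Let $Z_0=0$ and $Z_{k+1}=(I+hA_k)Z_k+\Xi_k$, where the $\Xi_k$ are i.i.d. $N(0,hI)$ conditioned on $Z_M=0$. Using the expectation for this Gaussian bridge, define the linear form
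$$\beta_j(v_0,v_M,\vartheta)=\mathbb E\sum_k\Big[\Xi_k\cdot T_kZ_k-\tfrac h2\,P_k^T\lambda\cdot B_k(Z_k,Z_k)\Big].\tag{2.7}$$
Since
$$\mathbb E\,\Xi_k\Xi_l^T=h\mathbf 1\{k=l\}I-h^2P_k^TW_j^{-1}P_l,\tag{2.8}$$
we have $\mathbb EZ_k\Xi_l^T=O(h)$, and so $\beta_j$ is bounded.

**Lemma 2.3.** *Under Assumption 1, for every direction of norm at most one and all $x,y$,*
$$\varepsilon^2\partial_{(v_0,v_M,\vartheta)}\log\mathsf p_j=\lambda\cdot(y-J_jx-g_j\delta-h^q\bar e_j)+\varepsilon^2\beta_j(v_0,v_M,\vartheta)+O(\zeta^2+\varepsilon\zeta+\varepsilon^3).$$

*Proof.* In (2.4) replace each $z_k$ by $z_k+tv_k$ and $\theta$ by $\theta+t\vartheta$. Translating the interior variables does not change the integral. By (2.6), the derivative of $\xi_k$ at $t=0$ is $-h(P_k^T\lambda+S_k(z_k))$, where
$$S_k(z)=\big[D_{(x,\theta)}F(u_k+z,\theta,h)-D_{(x,\theta)}F(u_k,\theta^\dagger,h)\big](v_k,\vartheta).$$
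The left side of the lemma therefore equals $\mathbb E\sum_k\xi_k\cdot(P_k^T\lambda+S_k(z_k))$.

Put $\mathsf n_k=r_k(z_k)-A_kz_k-G_k\delta-h^qe_k$, so that $|\mathsf n_k|\le C(|z_k|+s)^2$. Solving the recursion for $z_k$ gives
$$\sum_kP_k\xi_k=y-J_jx-g_j\delta-h^q\bar e_j-h\sum_kP_k\mathsf n_k.\tag{2.9}$$
It remains to estimate
$$Q=\mathbb E\sum_k\big[\xi_k\cdot S_k(z_k)-hP_k^T\lambda\cdot\mathsf n_k\big].$$
Lemma 2.2 gives $Q=O(\omega^2)$, which suffices when $\zeta\ge\varepsilon$.

Suppose that $\zeta<\varepsilon$, so that $\omega\le2\varepsilon$. Taylor's theorem gives
$$\mathsf n_k=\tfrac12B_k(z_k,z_k)+O(s^2+s|z_k|+|z_k|^3).$$
It also shows that $S_k(0)=O(s)$, and that $S_k(z)-S_k(0)-T_kz$ satisfies the hypothesis of Lemma 2.2(c) with $i=2$, up to a constant factor. Hence
$$Q=\mathbb E\sum_k\big[\xi_k\cdot T_kz_k-\tfrac h2P_k^T\lambda\cdot B_k(z_k,z_k)\big]+O(\varepsilon\zeta+\varepsilon^3).\tag{2.10}$$

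We compute the second moments by another translation. Fix an index $l$ and a unit vector $o$. Let $\lambda'=hW_j^{-1}P_lo$, $w_0=0$ and
$$w_{i+1}=(I+hA_i)w_i+h\big(\mathbf 1\{i=l\}o-P_i^T\lambda'\big).$$
Then $w_M=0$, and $\lambda'$ and all the $w_i$ are $O(h)$. Integration by parts in the direction $w$, with test function $z_k$, gives
$$\varepsilon^2w_k=\mathbb E\Big[z_k\Big(o\cdot\xi_l-\lambda'\cdot\sum_iP_i\xi_i-\sum_i\xi_i\cdot(Dr_i(z_i)-A_i)w_i\Big)\Big].$$
By (2.9) and Lemma 2.2(b), the second term contributes $O(h(\varepsilon\zeta+\varepsilon^3))$. By Lemma 2.2(b) and (c), the third contributes $O(h\varepsilon^3)$. For the Gaussian bridge both terms vanish, so the same identity reads $w_k=\mathbb E[Z_k\,o\cdot\Xi_l]$. Thus
$$\mathbb Ez_k\xi_l^T=\varepsilon^2\mathbb EZ_k\Xi_l^T+O\big(h(\varepsilon\zeta+\varepsilon^3)\big).$$
Up to an error $O(\zeta+\max_i|z_i|^2)$, $z_k$ is the same linear combination of the $\xi_l$ as $Z_k$ is of the $\Xi_l$. Summing over $l$ gives
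$$\mathbb Ez_kz_k^T=\varepsilon^2\mathbb EZ_kZ_k^T+O(\varepsilon\zeta+\varepsilon^3).$$
Substitution in (2.10) finishes the proof. ∎

### 2.3 Expansion of the log-likelihood gradient

Define $\mathsf b\in\mathbb R^d$ by
$$\vartheta\cdot\mathsf b=\frac1N\sum_{j=1}^N\beta_j(0,0,\vartheta).$$
This bounded vector will give the randomisation bias. It does not depend on $\varepsilon$, $\gamma$ or the data.

**Theorem 2.4.** *Under Assumption 1 and $\gamma\le K\varepsilon$, for all $N$, $\eta$ and $\theta\in\Theta$,*
$$\frac{\varepsilon^2}N\nabla\ell(\theta)=-\mathcal I\delta+\frac{\varepsilon\Delta}{\sqrt N}+h^q\mathsf a+\varepsilon^2\mathsf b+O\big(\chi(s^2+\varepsilon s+\varepsilon\gamma+\varepsilon^3)\big).$$

The constant does not grow with the length $N\tau$ of the record, because Gronwall's inequality is only ever applied within one observation interval.

*Proof.* Let $X_0=0$ and $X_j=\gamma(\eta_j+w_j)$, with $w\sim N(0,I_{nN})$. By the Markov property,
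$$e^{\ell(\theta)}=\mathbb E_w\prod_{j=1}^N\mathsf p_j(X_{j-1},X_j;\theta).\tag{2.11}$$
Lemma 2.2(a) and Jensen's inequality give
$$\ell(\theta)+nN\log\varepsilon\ge-CN(\chi+s^2/\varepsilon^2).\tag{2.12}$$

Let $\widetilde{\mathbb E}$ denote expectation for the law of $w$ reweighted by the product in (2.11). By (2.12) and $\mathsf p_j\le C\varepsilon^{-n}$, this law has density at most $\exp(CN(\chi+s^2/\varepsilon^2))$ relative to $N(0,I_{nN})$. Since $\widetilde{\mathbb E}|w|^2\le4\log\widetilde{\mathbb E}e^{|w|^2/4}$, we obtain
$$\widetilde{\mathbb E}|X|^2\le CN(\gamma^2\chi+s^2).\tag{2.13}$$

Fix a unit vector $\vartheta$. Put $\lambda=\Lambda\vartheta$ and $V=\rho^2L^T\lambda$, with $V_0=0$. Differentiating (2.11) in $\theta$, and integrating by parts in $X$ in the direction $V$, gives
$$\varepsilon^2\partial_\vartheta\ell=\widetilde{\mathbb E}\sum_j\varepsilon^2\partial_{(V_{j-1},V_j,\vartheta)}\log\mathsf p_j-\widetilde{\mathbb E}\,\lambda\cdot L(X-\gamma\eta).$$
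Both operations are justified because $\mathsf p_j$ is bounded and $\nabla\log\mathsf p_j$ grows at most quadratically. If $\gamma=0$, then $X=V=0$ and the identity is immediate.

The equation $H\lambda=g\vartheta$ says that $W\lambda=g\vartheta-LV$. So the multiplier in (2.6) for the $j$th interval is exactly $\lambda_j$. Also $|V_j|\le C\rho^2$ by (2.3). Apply Lemma 2.3 to each interval. The terms linear in $X$ cancel, leaving
$$\varepsilon^2\partial_\vartheta\ell=\lambda\cdot(\gamma L\eta-g\delta-h^q\bar e)+N\varepsilon^2\,\vartheta\cdot\mathsf b+O\Big(N\gamma^2+\sum_j\widetilde{\mathbb E}(\zeta_j^2+\varepsilon\zeta_j+\varepsilon^3)\Big),$$
where $\zeta_j=|X_{j-1}|+|X_j|+s$. The result follows from (2.1), (2.13) and Cauchy–Schwarz. ∎

## 3. Coverage of Credible Intervals

We consider any deterministic sequence of values $(h,\varepsilon,\gamma,N)$ with
$$h\to0,\qquad\varepsilon\to0,\qquad\gamma\le K\varepsilon,\qquad\gamma=o(h^{q/2}),\qquad N\ge N_0.\tag{3.1}$$
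For exact data, $\gamma=0$, this allows every amplitude that tends to zero. The amplitude may depend arbitrarily on $h$, $N$ and the problem. Probabilities refer to the observation noise, and $\kappa$ is defined in (1.1).

### 3.1 Posterior limit result

**Theorem 3.1.** *Under Assumptions 1 and 2 and (3.1), eventually $cI\le\mathcal I\le CI$. Put $\bar\theta=\theta^\dagger+\mathcal I^{-1}(h^q\mathsf a+\varepsilon^2\mathsf b)$.*

*(a) If $\kappa$ is bounded, the total variation distance between the randomised posterior and*
$$N\Big(\bar\theta+\frac{\varepsilon}{\sqrt N}\mathcal I^{-1}\Delta,\ \frac{\varepsilon^2}N\mathcal I^{-1}\Big)$$
*tends to zero in probability.*

*(b) If $\kappa\to\infty$, then for every $r>0$ the posterior mass of $\{|\theta-\bar\theta|>r(h^q+\varepsilon^2)\}$ tends to zero in probability.*

*Proof.* The matrix $g_j$ comes from a consistent discretisation of the sensitivity equation, so $g_j=D_\theta\Phi_\tau(u((j-1)\tau),\theta^\dagger)+O(h)$. Letting $\theta\to\theta^\dagger$ in Assumption 2 gives $g^Tg\ge cNI$. Since $H\le CI$, it follows that $\mathcal I\ge cI$.

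We next localise the posterior. The maps $y_j^*$ are uniformly Lipschitz, and
$$y_j^*(0)=\Phi_\tau\big(u((j-1)\tau),\theta\big)-u(j\tau)+O(h^q).$$
Assumption 2 therefore gives
$$\sum_j|X_j-y_j^*(X_{j-1})|^2\ge cN|\delta|^2-CNh^{2q}-C|X|^2 .$$
Insert the upper bound of Lemma 2.2(a) into (2.11). Because $|X|^2/\varepsilon^2\le2K^2(|\eta|^2+|w|^2)$, we may decrease the constant in the exponent until the Gaussian integral over $w$ is at most $C^N$. This yields
$$\ell(\theta)+nN\log\varepsilon\le CN(\chi+h^{2q}/\varepsilon^2)-cN|\delta|^2/\varepsilon^2.$$
Let $\delta_0=(\varepsilon+h)^{1/2}$, and compare with (2.12) on $\{|\delta|\le\varepsilon\}$. The posterior mass of $\{|\delta|>\delta_0\}$ is at most
$$C\varepsilon^{-d}\exp\big(CN(\chi+h^{2q}/\varepsilon^2)-cN(\varepsilon+h)/\varepsilon^2\big).$$
This tends to zero in probability, as $\chi=O_P(1)$.

On the ball $\{|\delta|\le\delta_0\}$ the remainder in Theorem 2.4 is $o_P(1)(|\delta|+h^q+\varepsilon^2)$, uniformly in $\theta$. Here we used $\varepsilon\gamma=o(\varepsilon h^{q/2})=o(h^q+\varepsilon^2)$. Put
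$$\hat\theta=\bar\theta+\varepsilon\mathcal I^{-1}\Delta/\sqrt N,\qquad t=\sqrt N(\theta-\hat\theta)/\varepsilon.$$
By (2.2), $\Delta=O_P(1)$, so $\hat\theta-\theta^\dagger=o_P(\delta_0)$. With probability tending to one, the ball thus contains $\{|t|\le\frac12\varepsilon^{-1/2}\}$.

On the ball, $\nabla_t\ell=-\mathcal It+o_P(1)(1+\kappa+|t|)$. Integrating along segments gives
$$\ell(\theta)-\ell(\hat\theta)=-\tfrac12t\cdot\mathcal It+o_P(1)\big(|t|^2+(1+\kappa)|t|\big).\tag{3.2}$$
The prior density is asymptotically constant on the ball, so (a) follows by dominated convergence.

If $\kappa\to\infty$, then with probability tending to one (3.2) is at most $-c|t|^2$ for $|t|\ge r\kappa/2$, and at least $-\kappa$ for $|t|\le1$. So the mass of $\{|t|\ge r\kappa/2\}$ tends to zero. Since $\varepsilon\kappa/\sqrt N=h^q+\varepsilon^2$ and $\Delta=o_P(\kappa)$, this proves (b). ∎

### 3.2 The barrier

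Fix $\alpha\in(0,1)$. Let $\mathcal C_i$ be the equal-tailed credible interval of level $1-\alpha$ for $\theta_i$, and define
$$\operatorname{cover}=\min_{1\le i\le d}\mathbb P(\theta_i^\dagger\in\mathcal C_i).$$
The lower bound needs both biases to be present and not to cancel. We enlarge $N_0$ if necessary.

**Assumption 3.** There are a unit vector $\vartheta$ and $c_1>0$ such that $\vartheta\cdot\mathsf a\ge c_1$ and $\vartheta\cdot\mathsf b\ge c_1$ for all small $h$, all $N\ge N_0$ and all $\rho\le K$.

For two fixed non-zero vectors, such a direction exists unless they point in exactly opposite directions.

**Theorem 3.2.** *Let Assumptions 1 and 2 and (3.1) hold.*

*(a) If $\kappa\to0$, then $\liminf\operatorname{cover}\ge1-\alpha$. In particular this holds for $\varepsilon=h^{q/2}$ whenever $Nh^q\to0$.*

*(b) If Assumption 3 also holds and $\kappa\to\infty$, then $\operatorname{cover}\to0$. In particular this holds whenever $Nh^q\to\infty$, for every amplitude allowed by (3.1).*

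For $\varepsilon=\sigma h^p$ with fixed $\sigma$ and $0<p\le q$, the threshold is therefore
$$N\asymp h^{-2\min\{p,\,q-p\}}.$$
It is largest at $p=q/2$. At $p=q$, coverage is lost as soon as $N\to\infty$, however slowly. Letting $\sigma$ grow with $N$ repairs this only up to $N\asymp h^{-q}$.

*Proof.* In case (a), Theorem 3.1(a) shows that $\mathcal C_i$ has endpoints
$$\hat\theta_i\pm(z_\alpha+o_P(1))\,\varepsilon\sqrt{(\mathcal I^{-1})_{ii}/N},$$
where $z_\alpha$ is the $1-\alpha/2$ standard normal quantile. Moreover $\sqrt N(\hat\theta-\theta^\dagger)/\varepsilon=\mathcal I^{-1}\Delta+O(\kappa)$. By (2.2), $\mathcal I^{-1}\Delta$ is centred Gaussian with covariance at most $\mathcal I^{-1}$, and the claim follows.

In case (b), Assumption 3 gives $|\bar\theta_i-\theta_i^\dagger|\ge c(h^q+\varepsilon^2)$ for some index $i$ that does not depend on the data. By Theorem 3.1(b), both endpoints of $\mathcal C_i$ equal $\bar\theta_i+o_P(h^q+\varepsilon^2)$. The statements about $Nh^q$ follow from (1.1). ∎

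### 3.3 Examples in which the two biases add

For frequent observations, Assumptions 2 and 3 reduce to conditions on the vector field. Write $\langle\cdot\rangle_T$ for the time average along $u$ over $[0,T]$.

**Proposition 3.3.** *Let Assumption 1 hold. Suppose that $\Psi_h-\Phi_h=h^{q+1}e(x)+O(h^{q+2})$ at $\theta^\dagger$, uniformly in $x$, with $e$ bounded and Lipschitz. Suppose there are $c>0$ and a unit vector $\vartheta$ such that, for all large $T$ and all $\theta\in\Theta$,*
$$\big\langle|f(u,\theta)-f(u,\theta^\dagger)|^2\big\rangle_T\ge c|\delta|^2,$$
$$-\big\langle e(u)\cdot\partial_\vartheta f(u,\theta^\dagger)\big\rangle_T\ge c,\qquad-\big\langle\partial_\vartheta\operatorname{div}f(u,\theta^\dagger)\big\rangle_T\ge c.$$
*Then Assumptions 2 and 3 hold for every sufficiently small fixed $\tau$.*

*Proof.* In this proof the constants are also independent of $\tau\le1$. Take $h\le\tau^2$, $N\ge\tau^{-2}$ and $T=N\tau$, and put $x_j=u((j-1)\tau)$.

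We have
$$\Phi_\tau(x,\theta)-\Phi_\tau(x,\theta^\dagger)=\tau\big(f(x,\theta)-f(x,\theta^\dagger)\big)+O(\tau^2|\delta|).$$
The average of $|f(x_j,\theta)-f(x_j,\theta^\dagger)|^2$ differs from the corresponding time average by $O(\tau|\delta|^2)$. This gives Assumption 2.

Next, $P_k$ and $J_j$ equal $I+O(\tau)$. With $\Lambda_j^0=D_\theta f(x_j,\theta^\dagger)$,
$$W_j=\tau I+O(\tau^2),\qquad g_j=\tau\Lambda_j^0+O(\tau^2),\qquad\bar e_j=\tau e(x_j)+O(\tau^2).$$
Hence $|g-W\Lambda^0|\le C\tau^2\sqrt N$ and $|L^T\Lambda^0|\le C(\tau\sqrt N+1)$. The inequalities $H\ge c\tau I$ and $H\ge\rho^2LL^T$ give $\|H^{-1}\|\le C/\tau$ and $\|\rho H^{-1}L\|\le C/\sqrt\tau$. From
$$\Lambda-\Lambda^0=H^{-1}(g-W\Lambda^0)-\rho^2H^{-1}LL^T\Lambda^0$$
we obtain $|\Lambda-\Lambda^0|\le C\sqrt{\tau N}$. Therefore
$$\vartheta\cdot\mathsf a=-\tau\langle e\cdot\partial_\vartheta f\rangle_T+O(\tau^{3/2}).$$

In (2.7) with $v_0=v_M=0$, we have $\lambda=O(1)$ and $v_k=O(\tau)$, so $T_k=D_x\partial_\vartheta f(x_j,\theta^\dagger)+O(\tau)$. By (2.8),
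$$\mathbb E|Z_k|^2=O(\tau),\qquad\mathbb EZ_k\Xi_k^T=-\frac{kh^2}{\tau}\big(I+O(\tau)\big).$$
Since $\sum_{k<M}kh^2/\tau=(\tau-h)/2$, it follows that
$$\vartheta\cdot\mathsf b=-\frac\tau2\langle\partial_\vartheta\operatorname{div}f\rangle_T+O(\tau^2).\tag{3.3}$$
Both leading terms are positive and dominate the errors for small $\tau$. ∎

Formula (3.3) shows that randomisation favours parameters which contract phase-space volume.

**Example 3.4.** The test problem of [1] is the FitzHugh–Nagumo model
$$\dot V=\theta_3(V-V^3/3+R),\qquad\dot R=-(V-\theta_1+\theta_2R)/\theta_3,$$
with $\theta^\dagger=(0.2,0.2,3)$ and initial state $(-1,1)$, solved by Euler's method. Take $\Theta\subset\{\theta_3>0\}$.

At $\theta^\dagger$, the function $V^2/3+3R^2$ decreases outside a bounded set, and the only equilibrium is a source. By the Poincaré–Bendixson theorem the solution approaches a periodic orbit, so time averages converge to averages over that orbit. We cut $f$ off outside a large ball containing the solution.

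The orbit is not contained in a line, so $1,V,R$ are linearly independent on it. The equation for $R$ then gives the first condition of Proposition 3.3, because $\theta\mapsto(1,\theta_1,\theta_2)/\theta_3$ is bi-Lipschitz on $\Theta$.

Let $\vartheta$ be the direction of $\theta_2$. Euler's method has $e(u)=-\ddot u/2$, and integration by parts gives
$$-\langle e\cdot\partial_\vartheta f\rangle_T=\tfrac16\langle\dot R^2\rangle_T+O(1/T),\qquad-\partial_\vartheta\operatorname{div}f=\tfrac13 .$$
Both are positive for large $T$. So, for every sufficiently small spacing $\tau$, no amplitude allowed by (3.1) gives coverage once $Nh\to\infty$. We make no claim about the particular spacing $\tau=1$ used in [1].

**Example 3.5.** Take an explicit Runge–Kutta method of order $q$ whose stability function is $e^z+c_qz^{q+1}+O(z^{q+2})$ with $c_q\ne0$. This includes the classical fourth-order method, and extrapolated Euler methods provide one for every $q$. On $\mathbb C=\mathbb R^2$ let
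$$f(x,\theta)=\mathrm ix-\theta\big(c_q\mathrm i^{q+1}x+(1+|c_q|)(|x|^2-1)x\big),$$
cut off outside $|x|\le2$, with $\Theta=[-1,1]$, $\theta^\dagger=0$ and $u(0)=1$. On the unit circle we have $e(x)=c_q\mathrm i^{q+1}x=-\partial_\theta f$ and $\partial_\theta\operatorname{div}f\le-2$. Proposition 3.3 applies, so the barrier $N\asymp h^{-q}$ occurs at every order.

## 4. Loss of Order for Noisy Data

We now fix $\gamma>0$, so that the solver noise is small compared with the observation noise. One might expect randomisation to be harmless in this regime. For $n\ge2$, consider
$$\dot u_1=\theta u_2,\qquad\dot u_i=u_{i+1}\quad(2\le i<n),\qquad\dot u_n=0,\qquad u(0)=\mathbf e_2,\tag{4.1}$$
where $\mathbf e_i$ are the coordinate vectors. Let $\Theta$ be a compact interval in $(0,\infty)$, and let $\tau=1$.

The solution is the uniform motion $u(t)=\mathbf e_2+\theta t\,\mathbf e_1$. Write (4.1) as $\dot u=A_\theta u$. Since $A_\theta^n=0$, every Runge–Kutta method of order at least $n-1$ is exact. Without randomisation it gives the exact posterior, which concentrates at $\theta^\dagger$.

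**Theorem 4.1.** *Apply such a method to (4.1), with $\gamma>0$ fixed, and put*
$$\mathfrak b_\varepsilon=c_n\gamma^2\theta^\dagger\Big(\frac{\varepsilon\theta^\dagger}{\gamma}\Big)^{1/n},\qquad c_n=\frac1{2\pi}\int_{\mathbb R}\frac{dx}{(1+x^{2n})^2}.$$
*For every $r>0$ there is $\varepsilon_0>0$ with the following property. For each fixed $\varepsilon\in(0,\varepsilon_0)$ and $h=1/M$, the randomised posterior mass of*
$$\{\theta:|\theta-(\theta^\dagger-\mathfrak b_\varepsilon)|\le r\,\mathfrak b_\varepsilon\}$$
*tends to one in probability as $N\to\infty$.*

With $p=q$, the bias has order $h^{1/2}$ for Euler's method in dimension two, and $h^{4/5}$ for the classical Runge–Kutta method in dimension five. A bias of $O(h^q)$ in this example requires $p\ge nq$.

*Proof.* We first let $N\to\infty$; the constants in this step may depend on $\varepsilon$. Put
$$J=e^{A_\theta},\qquad W=h\sum_{k<M}e^{khA_\theta}e^{khA_\theta^T},$$
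and define $L$ as before using this $J$. With $Y_0=u(0)$, the map $Y\mapsto y=(Y_j-JY_{j-1})_j$ has unit Jacobian. Under the model, $y$ is centred Gaussian with covariance $\Sigma=\varepsilon^2\operatorname{diag}(W)+\gamma^2LL^T$. So, up to a constant,
$$\ell=-\tfrac12\log\det\Sigma-\tfrac12y^T\Sigma^{-1}y,\qquad y=-\delta(\mathbf e_1,\dots,\mathbf e_1)+\gamma L\eta .$$

The spectrum of $\Sigma$ lies in a fixed compact subset of $(0,\infty)$. Hence $\operatorname{Var}\ell=O(N)$ and $|\partial_\theta\ell|\le CN\chi$. Replacing $L$ by its cyclic version preserves the spectral bound and changes a bounded number of entries of $L$ and $\Sigma$. This changes the log-determinant and trace terms in $\mathbb E\ell$ by $O(1)$. By the resolvent identity it changes the remaining term by $O(\sqrt N)$, since the inverse of the cyclic matrix maps constant sequences to constant sequences.

The discrete Fourier transform block-diagonalises the cyclic matrices, with symbols
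$$\hat L(\omega)=I-e^{-\mathrm i\omega}J,\qquad\hat\Sigma=\varepsilon^2W+\gamma^2\hat L\hat L^*.$$
Let $\nu=\varepsilon/\gamma$ and, for $\omega\ne0$, let $S=\nu^2\hat L^{-1}W\hat L^{-*}$. Then $\hat\Sigma=\gamma^2\hat L(I+S)\hat L^*$, and $\det\hat L$ does not depend on $\theta$. It follows that $-\ell/N$ converges in probability, uniformly on $\Theta$ and up to an additive constant, to
$$\mathcal E(\theta)=\tfrac12\delta^2k(\theta)+\Omega(\theta),$$
where
$$k=\mathbf e_1^T\hat\Sigma(0)^{-1}\mathbf e_1,\qquad\Omega=\frac1{4\pi}\int_{-\pi}^{\pi}\operatorname{tr}\big[\log(I+S)+(I+S)^{-1}\big]\,d\omega .$$
The posterior therefore concentrates on every neighbourhood of the minimisers of $\mathcal E$.

We now let $\nu\to0$. All the estimates that follow are uniform in $h$ and $\theta$. The last row of $A_\theta$ vanishes, so $W_{nn}=1$. The matrix $J-I$ has zero first column and zero last row. Its remaining block $J'$ is upper triangular and invertible, with first diagonal entry $\theta$. Taking the Schur complement of the last entry of $\hat\Sigma(0)$ gives
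$$k(\theta)\to\gamma^{-2}|(J')^{-1}\mathbf e_1|^2=(\gamma\theta)^{-2}\quad\text{in }C^1(\Theta).$$

Let $E=\mathbf e_1\mathbf e_1^T$, $D_\theta=\operatorname{diag}(\theta,1,\dots,1)$ and $S_0=\nu^2|1-e^{\mathrm i\omega}|^{-2}E$. Since $A_\theta=D_\theta A_1D_\theta^{-1}$ and $A_\theta\mathbf e_1=0$, we have
$$S=D_\theta S_1D_\theta+S_0,$$
where $S_1\ge0$ does not depend on $\theta$. Thus $\theta\,\partial_\theta S=ES+SE-2S_0$, and
$$\theta\,\Omega'(\theta)=\frac1{2\pi}\int_{-\pi}^\pi\Big(\mathbf e_1^TS^2(I+S)^{-2}\mathbf e_1-\operatorname{tr}\big[S(I+S)^{-2}S_0\big]\Big)\,d\omega .$$
Because $0\le S_0\le S$, the trace lies between $0$ and $\min\{n,C\nu^2/\omega^2\}$. Its integral is $O(\nu)$, which is $o(\nu^{1/n})$.

For the first term, use
$$\hat L^{-1}=\sum_{l=0}^{n-1}\frac{e^{-\mathrm il\omega}(J-I)^l}{(1-e^{-\mathrm i\omega})^{l+1}},\qquad(J-I)^{n-1}=\theta\,\mathbf e_1\mathbf e_n^T .$$
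Substitute $\omega=(\nu\theta)^{1/n}x$. Then $S\to x^{-2n}E$ for each $x\ne0$, and the first term is at most $\min\{1,Cx^{-4n}\}$. Dominated convergence gives
$$\Omega'(\theta)=(c_n+o(1))\,\theta^{-1}(\nu\theta)^{1/n}.$$

At any minimiser, $\mathcal E(\theta)\le\mathcal E(\theta^\dagger)$ forces $|\delta|\le C\nu^{1/n}$. The minimiser is therefore interior, and satisfies $\delta k+O(\delta^2)+\Omega'=0$. Hence $\delta=-(1+o(1))\,\mathfrak b_\varepsilon$, as required. ∎

## 5. Conclusions

For accurate observations of the full state, the posterior of [1] can be tuned to give valid credible intervals when $N=o(h^{-q})$, even if the solver error is much larger than the observation noise. Under Assumption 3, no amplitude in the regime (3.1) does so once $Nh^q\to\infty$. With fixed observation noise, Theorem 4.1 shows that preserving the strong order of a solver need not preserve the order of the inference based on it.

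These results concern independent isotropic Gaussian perturbations that are integrated out of the likelihood. They do not cover partial observations, state-dependent or correlated perturbations, or tempered likelihoods. A general nonlinear theory for $\gamma\gg\varepsilon$ also remains open.
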